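# On Completeness of Verma Constraints for Continuous Data with Bounded Positive Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of the front-door model, and of other causal models with hidden variables, are built from Verma constraints. For discrete data, a theorem of Evans says that these constraints, together with conditional independences, describe the model up to inequalities. We study continuous data whose joint density is bounded above and away from zero. For every hidden variable DAG, we show that the nested Markov model implies every analytic equality constraint of the DAG. Near any model with positive and sufficiently smooth mechanisms, the two models contain exactly the same smooth densities. Smoothness is needed for this second statement: below a Hölder exponent read from the graph, the causal model is nowhere dense in the nested model. This exponent is the exact threshold when each district has a common confounder and each variable with a child in its own district is continuous. For the front-door model with a scalar continuous anchor and mediator, the Verma constraint is locally the only restriction if and only if the Hölder exponent exceeds 1/2.

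## 1 Introduction

A causal graph with hidden variables can restrict the observed distribution even when it implies no conditional independence. Bhattacharya and Nabi (2022) used one such restriction, a Verma constraint (Robins, 1986; Verma and Pearl, 1990), to test the front-door model with the help of an anchor variable. Guo et al. (2023) developed flexible and doubly robust versions of their test. An analyst who runs such a test would like to know whether it checks everything the causal model says about the data.

For finite state spaces the answer is known. The nested Markov model (Tian and Pearl, 2002; Richardson et al., 2023) collects the conditional independences and Verma constraints of a graph, and Evans (2018) proved that it has the same Zariski closure as the causal model. The tests, however, are also meant for continuous variables. Evans's theorem does not transfer to them by binning the data, since binning generally destroys the constraints.

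We address the continuous case for densities that are bounded above and away from zero. Our results are the following.

(i) For every hidden variable DAG and arbitrary standard Borel state spaces, each analytic equality constraint of the DAG, in the sense of Section 4, holds throughout the nested Markov model (Theorem 1).

(ii) For every such DAG, with variables taking values in finite sets or cubes, the causal and nested models coincide in a smooth neighborhood of each model with positive and sufficiently smooth mechanisms (Theorem 2).

(iii) Below an explicit Hölder exponent, the causal model is nowhere dense in the nested model. Suppose that each district has a common confounder and each variable with a child in its own district is continuous. Then this exponent is the exact threshold for (ii) (Theorem 3), and we also determine when the two models coincide globally (Theorem 4).

The main tool is a polynomial coordinate system for the nested Markov model in which the constraints hold identically.

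**Related work:** The closest result is that of Evans (2018), whose proof computes a tangent cone at the uniform distribution. Our perturbations along bidirected spanning trees adapt his parity construction, but we sum them exactly and do not use his theorem. Recent work on constraints and causal formulas invokes completeness only for discrete variables (Sachs et al., 2026; Freni et al., 2026), and Nabi et al. (2026) study the semiparametric geometry of the nested model itself. Parameterizations of nested models are available for discrete data (Evans and Richardson, 2019) and Gaussian data (Shpitser et al., 2018). Ours resembles a cumulant expansion, and it shares the use of connected sets with Drton and Richardson (2008).

Evans (2023) showed that a discrete hidden variable model has no inequality constraints exactly when it is equivalent to a DAG model. The Bell inequalities of the Verma graph are well known (see Evans, 2018). So is the use of random signs and Khintchine's inequality to estimate Bell functionals (see Palazuelos and Vidick, 2016). Our threshold is an analogue of Bernstein's theorem on absolutely convergent Fourier series. Section 6 builds on the use of one-to-one response functions by Pearl (1995), Bonet (2001) and Gunsilius (2021).

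We ask which distributions a graph can generate. The separate difficulty of testing constraints from finite samples of continuous data is studied by Shah and Peters (2020) and Boeken et al. (2026).

## 2 Problem Setup & Motivation

The anchored front-door model has an anchor $Z$, a treatment $A$, a mediator $M$, an outcome $Y$ and a hidden confounder $U$:

$$Z\to A\to M\to Y,\qquad Z\to M,\qquad A\leftarrow U\to Y. \tag{1}$$

The kernel $q(a,y\mid z,m)=p(a\mid z)\,p(y\mid z,a,m)$ is the law of $(A,Y)$ after intervening on $Z$ and $M$. The Verma constraint says that its $Y$-margin does not depend on $z$.

The following example shows what this constraint can miss. Let $A,Y\in\{-1,1\}$ and $Z,M\in[0,1]$, and let $\rho(z,m)$ be the mean of $AY$ under $q$. If (1) holds, then $\rho(z,m)=\mathbb E[s(z,W)\,t(m,W)]$ with $|s|,|t|\le1$, where $W$ collects $U$ and the noise terms. The Cauchy–Schwarz inequality and Parseval's identity give

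$$\sum_{k\in\mathbb Z}\Big|\iint \rho(z,m)\,e^{-2\pi i k(z-m)}\,dz\,dm\Big|\le 1. \tag{2}$$

The Hardy–Littlewood series $\omega(x)=\sum_{k\ge1}k^{-1}\cos(k\log k+2\pi kx)$ converges uniformly to a function that is Hölder continuous with exponent $1/2$ (Zygmund, 1959, Chapter V, §4). For small $\varepsilon>0$, consider the density

$$p(z,a,m,y)=1+\varepsilon\,a\,y\,\omega(z-m) \tag{3}$$

with respect to the uniform distribution. It satisfies the Verma constraint exactly. However, $\rho(z,m)=\varepsilon\,\omega(z-m)$, so the sum in (2) is infinite. No front-door model generates (3), however small $\varepsilon$ is.

The example raises two questions. Do continuous models have further *equality* constraints? And when does the Verma constraint describe the model at least locally?

## 3 Causal Graphical Models

Let $\mathcal G$ be a DAG with observed vertices $V=\{1,\dots,n\}$, numbered in topological order, and finitely many hidden vertices. Hidden variables have unrestricted state spaces, and we take them to have no parents, which loses no generality (Evans, 2016). A *model* on $\mathcal G$ makes each $X_v$ a measurable function of its parents and a noise term. Hidden variables and noise terms are mutually independent.

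Each $X_v$ takes values in a standard Borel space with a reference probability measure $\mu_v$ that is not a point mass. Densities and integrals refer to $\mu=\prod_v\mu_v$, and identities hold almost everywhere. Let $\mathcal P$ be the set of probability densities that are bounded above and away from zero. The *causal model* $\mathcal M$ consists of those $p\in\mathcal P$ generated by some model on $\mathcal G$.

Write $v\leftrightarrow w$ when $v$ and $w$ share a hidden parent. For $R\subseteq V$, let $\operatorname{pa}(R)$ be the set of observed parents of vertices in $R$. A *head* of $R$ is a vertex of $R$ with no child in $R$. A *district* of $R$ is a connected component of $R$ under $\leftrightarrow$. A set is *reachable* if it arises from $V$ by repeatedly deleting a head or passing to a district. A nonempty reachable set with a single district is *intrinsic*.

We use the recursive form of the nested Markov property (Evans, 2018; Richardson et al., 2023). The *nested model* $\mathcal N$ consists of those $p\in\mathcal P$ for which there are bounded functions $q_R$, indexed by the reachable sets, with $q_V=p$, $q_\emptyset=1$, and:

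- **(N1)** $q_R$ depends only on $x_{R\cup\operatorname{pa}(R)}$.
- **(N2)** $\int q_R\,d\mu_v=q_{R\setminus v}$ for every head $v$ of $R$.
- **(N3)** $q_R=\prod_D q_D$, where $D$ ranges over the districts of $R$.

Given a model, let $P_R$ be the law obtained by keeping the equations of $R$ and drawing every other $X_v$ independently from $\mu_v$. Let $W_R$ collect the hidden parents and noise terms of $R$. For $v\in R$, the *inputs* $I_v(R)$ are the observed vertices outside $R$ that have a directed path to $v$ whose remaining vertices lie in $R$. By substitution in the equations,

$$\text{under }P_R,\quad X_v\text{ is a function of }(X_{I_v(R)},W_R),\quad\text{and }W_R\text{ is independent of }X_{V\setminus R}. \tag{4}$$

The following facts are standard. We prove them in Appendix A because our mechanisms need not have densities.

**Lemma 1.**

(a) If $p\in\mathcal N$, every $q_R$ belongs to $\mathcal P$ and is obtained from $p$ by a fixed finite sequence of integrations, products and quotients. If $D$ is a district of $R$ and $v\in D$, the conditional densities $q_D(x_v\mid x_{<v})$ and $q_R(x_v\mid x_{<v})$ agree.

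(b) $\mathcal M\subseteq\mathcal N$. In any model generating $p\in\mathcal P$, the law $P_R$ has density $q_R$ for every reachable $R$.

## 4 Completeness of Verma Constraints

We first introduce coordinates on $\mathcal N$. A *base model* is a model whose mechanisms have conditional densities $k_v(x_v\mid x_{\operatorname{pa}(v)},u)$ with $\eta\le k_v\le1/\eta$ for some $\eta\in(0,1)$. Here $u$ denotes the hidden parents of $v$. Put $Q_R=\mathbb E\prod_{v\in R}k_v$, where the expectation is over the hidden variables. The *uniform base* has $k_v\equiv1$.

For an intrinsic set $S$, let $\mathcal F_S$ be the space of bounded functions of $x_{S\cup\operatorname{pa}(S)}$ that integrate to zero in each head variable of $S$. Give $\mathcal F=\prod_S\mathcal F_S$ the essential supremum norm. A *packing* of $R\subseteq V$ is a possibly empty family of disjoint intrinsic subsets of $R$. For $F\in\mathcal F$, define

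$$\Psi_R(F)=\sum_{\text{packings }\pi\text{ of }R}\ Q_{R\setminus\bigcup\pi}\ \prod_{S\in\pi}F_S. \tag{5}$$

**Lemma 2.** For any base model, the set $\mathcal O=\{F\in\mathcal F:\operatorname{ess\,inf}\Psi_V(F)>0\}$ is open and connected, and $\Psi_V$ is a bijection from $\mathcal O$ onto $\mathcal N$. The kernels of $\Psi_V(F)$ are $q_R=\Psi_R(F)$. Conversely, each $F_S$ is a polynomial in these kernels and the functions $Q_R$.

In (1) with the uniform base, the coordinates are $F_v=q_v-1$ for the four vertices and $F_{AY}=q_{AY}-q_Aq_Y$. In general they range over linear spaces, subject only to positivity of the density. We can therefore approximate them by step functions without disturbing any constraint.

The next lemma turns coordinates into mechanisms.

**Lemma 3.** For any base model there is $\gamma>0$ with the following property. Suppose that $F\in\mathcal F$ has countable expansions

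$$F_S=\sum_j c_{S,j}\prod_{w\in S\cup\operatorname{pa}(S)}g_{S,j,w}(x_w),\qquad |g_{S,j,w}|\le1,\qquad\sum_{S,j}|c_{S,j}|^{1/|S|}\le\gamma.$$

Then $\Psi_V(F)\in\mathcal M$.

To state completeness we must say what an equality constraint is. Some restriction is needed, because any inequality $\Lambda\le0$ can be written as $\max(\Lambda,0)=0$. Call $\Phi:\mathcal P\to\mathbb R$ *analytic* if:

- **(E1)** Whenever $p_t$ is a polynomial in $t$ with bounded functions as coefficients, and $p_t\in\mathcal P$ on an open interval, $\Phi(p_t)$ is real analytic on that interval.
- **(E2)** Whenever $p_j\to p$ almost everywhere in $\mathcal P$, with $c\le p_j\le1/c$ for a common $c>0$, we have $\Phi(p_j)\to\Phi(p)$.

This class includes every real-valued expression built from copies of $p$ and fixed bounded functions by sums, products, integration, and division by margins or kernels. Indeed, these operations are analytic in the supremum norm, and (E2) follows from dominated convergence. An identity between functions is expressed by integrating the squared difference of its two sides. Conditional independences and Verma constraints are of this form.

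**Theorem 1.** For every hidden variable DAG, an analytic functional on $\mathcal P$ that vanishes on $\mathcal M$ also vanishes on $\mathcal N$.

By Lemma 3, small multiples of step coordinates lie in $\mathcal M$. Conditions (E1) and (E2) carry the identity from these to a ball in $\mathcal F$, and connectedness carries it to all of $\mathcal N$. Appendix C contains the details and the remaining proofs.

Theorem 1 does not say that a given density in $\mathcal N$ has a causal explanation, and (3) shows that it may have none. Smoothness provides one locally.

From now on each state space is either a finite set, with $d_v=0$, or a cube $[0,1]^{d_v}$, and $\mu_v$ is uniform. Put $d(B)=\sum_{v\in B}d_v$. For $\beta>0$ and $r=\lceil\beta\rceil-1$, let $C^\beta$ be the space of functions with $r$ continuous derivatives in the continuous coordinates, the derivatives of order $r$ being Hölder with exponent $\beta-r$. We write $\|\cdot\|_\beta$ for its usual norm.

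A base model is *$\beta$-regular* if $\sup_u\|k_v(\cdot\mid\cdot,u)\|_\beta<\infty$ for all $v$. We say that the nested model is *locally complete in $C^\beta$* if, for the density $p_0$ of every $\beta$-regular model, there is $\delta>0$ such that

$$p\in\mathcal N\ \text{ and }\ \|p-p_0\|_\beta<\delta\quad\Longrightarrow\quad p\in\mathcal M.$$

**Theorem 2.** For every hidden variable DAG, the nested model is locally complete in $C^\beta$ whenever $\beta>n\,d(V)+1$.

Consequently, any test of level $\alpha$ for the causal model rejects with probability at most $\alpha$ at every density of $\mathcal N$ in such a neighborhood. Power against nearby smooth alternatives can come only from violations of the nested constraints.

## 5 The Smoothness Threshold

The exponent in Theorem 2 is far from optimal in general. The following quantity compares all the inputs of an intrinsic set with the inputs that reach a single vertex:

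$$\beta^*(\mathcal G)=\frac12\max_{S\text{ intrinsic}}\Big\{d\big(\operatorname{pa}(S)\setminus S\big)-\max_{v\in S}d\big(I_v(S)\big)\Big\}. \tag{6}$$

It is an obstruction for every graph, and it is sharp under two assumptions.

- **(S1)** Every district of $V$ with at least two vertices has a hidden parent common to all its vertices.
- **(S2)** Every vertex with a child in its own district of $V$ is continuous.

**Theorem 3.**

(a) For every hidden variable DAG and $0<\beta<\beta^*(\mathcal G)$, the set $\mathcal M\cap C^\beta$ is nowhere dense in $\mathcal N\cap C^\beta$ for the norm $\|\cdot\|_\beta$.

(b) Under (S1) and (S2), the nested model is locally complete in $C^\beta$ for every $\beta>\beta^*(\mathcal G)$.

To see where (6) comes from, consider a pattern in the inputs at resolution $1/K$. Smoothness allows it an amplitude of order $K^{-\beta}$, and the nested constraints do not restrict its shape. When no vertex receives all the inputs, shared hidden variables can reproduce a typical pattern only at a smaller amplitude, which in the worst case is of order $K^{-\beta^*}$.

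**Corollary 3.1.** In the front-door model (1), the nested model is locally complete in $C^\beta$ for $\beta>\frac12\min(d_Z,d_M)$. For $0<\beta<\frac12\min(d_Z,d_M)$, the causal model is nowhere dense in it. If $d_Z=d_M=1$, local completeness holds if and only if $\beta>1/2$. The same statements hold after adding a baseline covariate, of any finite dimension, as a parent of all four variables.

## 6 Comparison With IV Models

Pearl (1995) conjectured that the instrumental variable (IV) model places no restriction on the data when the treatment is continuous, and Gunsilius (2021) gave a proof. The next theorem identifies all graphs satisfying (S1) and (S2) for which nothing remains beyond the nested constraints. It needs no smoothness.

**Theorem 4.** Under (S1) and (S2), $\mathcal M=\mathcal N$ if and only if, in each district $D$ of $V$, the input sets $I_v(D)$ are totally ordered by inclusion.

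In the IV graph $Z\to A\to Y$, $A\leftrightarrow Y$, both $A$ and $Y$ have input set $\{Z\}$. For continuous $A$ we obtain $\mathcal M=\mathcal N=\mathcal P$, which is Pearl's conjecture for densities in $\mathcal P$. In the front-door graph (1), the input sets $\{Z\}$ and $\{M\}$ are incomparable, so inequality constraints survive even when all variables are continuous.

## 7 Conclusion

For densities bounded above and away from zero, continuous hidden variable models have no analytic equality constraints beyond the nested Markov property. Whether that property describes the model locally depends on smoothness. Under (S1) and (S2) we have found the exact threshold. For other graphs we have shown only failure below $\beta^*(\mathcal G)$ and completeness above $n\,d(V)+1$. A positive threshold is settled at the endpoint only for the front-door model with scalar anchor and mediator. Densities that are unbounded or approach zero are not covered.

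## References

- Bhattacharya, R. and Nabi, R. (2022). On testability of the front-door model via Verma constraints. *UAI*. arXiv:2203.00161.
- Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.
- Bonet, B. (2001). Instrumentality tests revisited. *UAI*.
- Clauser, J. F., Horne, M. A., Shimony, A. and Holt, R. A. (1969). Proposed experiment to test local hidden-variable theories. *Physical Review Letters* 23.
- Drton, M. and Richardson, T. S. (2008). Binary models for marginal independence. *JRSS B* 70.
- Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics* 43.
- Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46.
- Evans, R. J. (2023). Latent-free equivalent mDAGs. *Algebraic Statistics* 14.
- Evans, R. J. and Richardson, T. S. (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli* 25.
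- Freni, F., Henckel, L. and Weichwald, S. (2026). Verifying formulas for interventional distributions. arXiv:2607.13883.
- Gunsilius, F. F. (2021). Nontestability of instrument validity under continuous treatments. *Biometrika* 108.
- Guo, A., Benkeser, D. and Nabi, R. (2023). Flexible nonparametric inference for causal effects under the front-door model. arXiv:2312.10234.
- Nabi, R., Guo, A. and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.
- Palazuelos, C. and Vidick, T. (2016). Survey on nonlocal games and operator space theory. *Journal of Mathematical Physics* 57.
- Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *UAI*.
- Richardson, T. S., Evans, R. J., Robins, J. M. and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics* 51.
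- Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7.
- Sachs, M. C., Gabriel, E. E., Evans, R. J. and Sjölander, A. (2026). Deriving complete constraints in hidden variable models. arXiv:2601.11242.
- Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.
- Shpitser, I., Evans, R. J. and Richardson, T. S. (2018). Acyclic linear SEMs obey the nested Markov property. *UAI*.
- Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.
- Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. *UAI*.
- Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.
- Zygmund, A. (1959). *Trigonometric Series*, Volume I, second edition. Cambridge University Press.

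# APPENDIX

Appendix A relates kernels to interventions. Appendix B constructs mechanisms for districts with a common confounder. Appendix C proves the main results.

## A Kernels and Interventions

Write $R_{\le k}=R\cap\{1,\dots,k\}$. If $R$ is reachable then so is $R_{\le k}$, because the last vertex of any set is a head.

**Proof of Lemma 1(a).** Integrate $q_R$ over $x_n,\dots,x_{k+1}$ in turn. By (N1) and (N2), the result is $q_{R_{\le k}}$. Doing the same in (N3) gives

$$q_{R_{\le k}}=\prod_{D\text{ a district of }R}q_{D_{\le k}}, \tag{7}$$

since at each step at most one factor involves the variable being integrated.

Suppose $q_R\in\mathcal P$. Deleting a head gives another member of $\mathcal P$. The left side of (7) is positive, so no factor on the right vanishes. For $v$ in a district $D$, dividing (7) at $k=v$ by (7) at $k=v-1$ gives

$$q_R(x_v\mid x_{<v})=q_{D_{\le v}}/q_{D_{\le v-1}}.$$

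Multiplying over $v\in D$ yields $q_D=\prod_{v\in D}q_R(x_v\mid x_{<v})\in\mathcal P$. All claims follow by induction along a sequence of operations reaching $R$. ∎

**Proof of Lemma 1(b).** We show inductively that $P_R$ has a density $q_R\in\mathcal P$. This holds for $R=V$. If $v$ is a head of $R$, then $P_{R\setminus v}$ is obtained from $P_R$ by redrawing $X_v$ from $\mu_v$. Its density is $\int q_R\,d\mu_v$, which gives (N2).

Let $D$ be a district of $R$. Under $P_R$, each $X_v$ with $v\notin D$ is independent of $W_D$ given $X_{<v}$. This follows from d-separation. An open path from $W_D$ to $v$ would have to alternate between hidden vertices and observed colliders in $R$, so its observed vertices could not leave $D$.

Hence the conditional density of $X_v$ given $(W_D,X_{<v})$ is $q_R(x_v\mid x_{<v})$ for $v\notin D$. Reweight the law of $(W_D,X)$ by $\prod_{v\notin D}q_R(x_v\mid x_{<v})^{-1}$. This replaces those conditional laws by $\mu_v$, and leaves the law of $W_D$ and the equations of $D$ unchanged. So $P_D$ has density $\prod_{v\in D}q_R(x_v\mid x_{<v})$.

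The product of these densities over the districts is $q_R$, because $q_R(x_v\mid x_{<v})=1$ for $v\notin R$. This gives (N3), and (N1) follows from (4). ∎

For a district $D$ of $V$, let $\mathcal K_D$ be the set of densities of the laws $P_D$ as the model varies. These densities need not belong to $\mathcal P$.

**Lemma 4.** If $p\in\mathcal N$ and $q_D\in\mathcal K_D$ for every district $D$ of $V$, then $p\in\mathcal M$.

*Proof.* For each $D$ choose equations realizing $q_D$, and combine them using independent $W_D$. We claim that the joint law of $X_{\le k}$ and all the $W_D$ is

$$p(x_{\le k})\,\mu(dx_{\le k})\prod_D P_D(dW_D\mid x_{\le k}).$$

The conditional laws are defined $\mu$-almost everywhere because each $q_D$ is positive. The claim holds for $k=0$.

Suppose it holds for $k$, and let $v=k+1$ lie in $D$. Given $x_{\le k}$, the pair $(W_D,X_v)$ has the same conditional law as under $P_D$, and is independent of the other $W_{D'}$. By Lemma 1(a), that law is

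$$p(x_v\mid x_{\le k})\,\mu_v(dx_v)\,P_D(dW_D\mid x_{\le v}).$$

For $D'\ne D$, conditioning on $x_v$ does not change $P_{D'}(dW_{D'}\mid x_{\le k})$, since $X_v$ is drawn independently under $P_{D'}$. This proves the claim for $k+1$. Taking $k=n$ proves the lemma. ∎

## B Districts With a Common Confounder

Assume (S1) and (S2), fix a district $D$ of $V$, and write $I_v=I_v(D)$. When $D$ is a single vertex, its noise term serves as the common hidden parent. The set $\mathcal K_D$ is closed under countable mixtures, because the mixture index can be included in the common hidden parent.

The next lemma allows each vertex to use all its inputs, including those that are not its parents.

**Lemma 5.** Order $D$ in any way. For each $v\in D$, let $B_v$ be a set of vertices earlier in this order such that $I_w\subseteq I_v$ for all $w\in B_v$. Let $U$ be a random element, and let $k_v(x_v\mid x_{B_v},x_{I_v},U)$ be bounded conditional densities. Then $\mathbb E\prod_{v\in D}k_v\in\mathcal K_D$.

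*Proof.* Include $U$ and all the independent random numbers below in the common hidden parent. We first define values $X_v^*$ in the given order, sampling from $k_v(\cdot\mid X^*_{B_v},X_{I_v},U)$. For a finite variable, use one uniform random number.

For a continuous variable, identify its cube with a torus. Choose a Borel injection $\iota_v$ from the state space of $X_{I_v}$ into a Cantor set of measure zero in this torus. Its image $\Gamma_v$ is a Borel null set, on which $\iota_v^{-1}$ is Borel. Draw independent uniform points $\xi_{v,1},\xi_{v,2},\dots$ and use

$$\xi_{v,j}+\iota_v(X_{I_v}),\qquad j=1,2,\dots$$

as the proposals in rejection sampling from $k_v$. Given $U$, $X_{V\setminus D}$ and the random numbers of earlier vertices, these proposals are independent and uniform. The accepted proposal $X_v^*$ therefore has the required conditional density.

Thus $(X_D^*,X_{V\setminus D})$ has density $\mathbb E\prod_vk_v$. By the condition on $B_v$, each $X_v^*$ is a function of $X_{I_v}$ and the hidden parent.

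For continuous $v$, the hidden parent and $X_v^*$ also determine $X_{I_v}$. For $j'\ne j$, the point $\xi_{v,j'}+\iota_v(X_{I_v})-\xi_{v,j}$ is uniform, so it almost surely lies outside $\Gamma_v$. Hence the accepted index is the only $j$ with $X_v^*-\xi_{v,j}\in\Gamma_v$, and applying $\iota_v^{-1}$ recovers $X_{I_v}$.

Finally,

$$I_v=(\operatorname{pa}(v)\setminus D)\ \cup\bigcup_{w\in\operatorname{pa}(v)\cap D}I_w,$$

and each $w$ in the union is continuous by (S2). Let the equation of $v$ decode $X_{I_w}$ from each such parent, assemble $X_{I_v}$, and return $X_v^*$. It returns a default value if decoding fails. These equations respect $\mathcal G$, and induction in topological order gives $X_D=X_D^*$ almost surely under $P_D$. ∎

For $T\subseteq D$, put $I_T=\bigcup_{v\in T}I_v$ and $\Pi_T=\prod_{v\in T}(\mathrm{Id}-\int d\mu_v)$. At *level* $j$, divide each cube into cells of side $2^{-j}$, and each finite space into its points. Let $i_w$ denote the cell containing $x_w$.

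**Lemma 6.** Let $v_0\in T\subseteq D$ and $J=I_T\setminus I_{v_0}$. At level $j$, let

$$g(x)=b(i_T,i_{I_T})\prod_{w\in T\cup I_T}m_w(x_w),\qquad |b|\le1,\quad|m_w|\le1.$$

Then $1+\Pi_Tg/L\in\mathcal K_D$ for some $0<L\le C\,2^{j\,d(J)/2}$. The constant $C$ depends only on the graph and the state spaces.

*Proof.* Let $\epsilon_w(i)$ be independent uniform signs, indexed by $w\in J$ and the cells $i$ of $w$. For a real array $a$, put

$$\zeta_a=\sum_{i_J}a(i_J)\prod_{w\in J}\epsilon_w(i_w).$$

Then $\mathbb E\zeta_a^2=\|a\|_2^2$. The fourth moment bound for sums of signs, iterated with Minkowski's inequality, gives $\mathbb E\zeta_a^4\le3^{|J|}\|a\|_2^4$. Hölder's inequality now yields $\mathbb E|\zeta_a|\ge3^{-|J|/2}\|a\|_2$.

Let $N$ be the number of values of $i_J$, and put $L_0=3^{|J|/2}\sqrt N$. For fixed $(i_T,i_{I_{v_0}})$, the linear functional $\zeta_a\mapsto\sum_{i_J}a(i_J)\,b(i_T,i_{I_T})$ has norm at most $L_0$ on a subspace of $L^1$. By the Hahn–Banach theorem, there is a function $\tilde b$ with $|\tilde b|\le L_0$ and

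$$\mathbb E_\epsilon\Big[\tilde b(i_T,i_{I_{v_0}},\epsilon)\prod_{w\in J}\epsilon_w(i_w)\Big]=b(i_T,i_{I_T}). \tag{8}$$

Independently of $\epsilon$, draw independent uniform cells $c_v$ for $v\in T$. Also draw signs $(\sigma_v)_{v\in T}$ uniformly, subject to their product being one. Define

$$r_v=\frac12\Big(1+\frac{\mathbf 1_{c_v}}{\mu_v(c_v)}\Big),\qquad\kappa_v=\Big(\mathrm{Id}-\int d\mu_v\Big)\frac{m_v\mathbf 1_{c_v}}{\mu_v(c_v)}.$$

Then $r_v$ is a density, $\mathbb Er_v=1$, $\int\kappa_v\,d\mu_v=0$ and $|\kappa_v|\le2r_v$.

Assign each $w\in J$ to one vertex $v\in T$ with $w\in I_v$. This vertex is necessarily different from $v_0$. Put

$$s_{v_0}=\frac{\tilde b(c_T,i_{I_{v_0}},\epsilon)}{L_0}\prod_{w\in I_{v_0}}m_w,\qquad s_v=\prod_{w\text{ assigned to }v}\epsilon_w(i_w)\,m_w\quad(v\ne v_0).$$

Set $k_v=r_v+\sigma_vs_v\kappa_v/2$ for $v\in T$, and $k_v=1$ for $v\in D\setminus T$. These are bounded densities, and $k_v$ depends on the other observed variables only through $x_{I_v}$.

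The product of the $\sigma_v$ over a nonempty proper subset of $T$ has mean zero. Expanding $\prod_vk_v$, applying (8), and averaging over the cells gives

$$\mathbb E\prod_{v\in D}k_v=1+2^{-|T|}\,\mathbb E\prod_{v\in T}s_v\kappa_v=1+\frac{\Pi_Tg}{2^{|T|}L_0}.$$

Lemma 5 with $B_v=\emptyset$ places this density in $\mathcal K_D$. Since $N$ is at most a constant times $2^{j\,d(J)}$, the choice $L=2^{|T|}L_0$ satisfies the bound. ∎

## C Proofs

**Lemma 2.**

*Proof.* We first check that $\Psi_R=\Psi_R(F)$ satisfies (N1)–(N3) for every $F\in\mathcal F$ and every $R\subseteq V$. The functions $Q_R$ have these properties: each $k_v$ integrates to one, and different districts of $R$ have disjoint sets of hidden parents.

Property (N1) for $\Psi_R$ is immediate. For (N2), let $v$ be a head of $R$. In each term of (5), only the factor whose index set contains $v$ depends on $x_v$. If that factor is $F_S$, then $v$ is a head of $S$ and the term integrates to zero. The other terms integrate to the terms of $\Psi_{R\setminus v}$.

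For (N3), an intrinsic subset of $R$ lies in one district of $R$. A packing of $R$ is therefore a choice of a packing of each district, and (5) factorizes.

It follows that $\Psi_V(F)$ integrates to one. For $F\in\mathcal O$ it belongs to $\mathcal N$, and by Lemma 1(a) its kernels are the functions $\Psi_R(F)$.

Conversely, let $p\in\mathcal N$. We define $F_S$ by induction on $|S|$ so that $\Psi_S(F)=q_S$. Suppose this has been done for intrinsic sets smaller than $S$. By (N3), $\Psi_R(F)=q_R$ for all reachable $R$ with $|R|<|S|$. Let $\Psi_S^-$ be (5) for $R=S$, computed with $F_S=0$. It involves only smaller intrinsic sets. The only possible choice is

$$F_S=q_S-\Psi_S^-. \tag{9}$$

This is a bounded function of $x_{S\cup\operatorname{pa}(S)}$. For a head $v$ of $S$,

$$\int F_S\,d\mu_v=q_{S\setminus v}-\Psi_{S\setminus v}(F)=0.$$

So $F_S\in\mathcal F_S$, and the induction continues. At the end, (N3) gives $\Psi_V(F)=p$. Equation (9) also shows that $F$ is unique and is polynomial in the kernels and the $Q_R$.

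The set $\mathcal O$ is open because $\Psi_V$ is continuous. To prove connectedness, take $p\in\mathcal N$, $1\le k\le n$ and $t\in[0,1]$, and put

$$q_R^{k,t}=t\,q_{R_{\le k}}+(1-t)\,q_{R_{\le k-1}}.$$

These functions satisfy (N1) and (N2). They satisfy (N3) by (7), since at most one district of $R$ contains $k$. Also $q_V^{k,t}\in\mathcal P$. The segments for $k=n,\dots,1$ join $p$ to the uniform density within $\mathcal N$, with kernels varying continuously in the supremum norm. By (9), their coordinates form a continuous path in $\mathcal O$. ∎

**Lemma 3.**

*Proof.* For each $v$, choose a set $E_v$ with $0<\mu_v(E_v)<1$, and let $\phi_v=\mathbf 1_{E_v}-\mu_v(E_v)$. Then $\phi_v$ has mean zero, and both $\phi_v$ and $1/\phi_v$ are bounded. We take $\gamma\le1$, so the expansions converge absolutely.

Fix $S$. Centering $F_S$ in its head variables leaves it unchanged. We may therefore assume that $g_{S,j,v}$ has mean zero and absolute value at most $2$ for each head $v$.

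For each $w\in\operatorname{pa}(S)$, choose one child of $w$ in $S$. Distribute the factors of the $j$th term among the vertices of $S$ as follows.

- A head $v$ receives $g_{S,j,v}(x_v)$.
- A vertex $w\in S$ that is not a head receives $\phi_w(x_w)$, and its chosen child receives $g_{S,j,w}(x_w)/\phi_w(x_w)$.
- For $w\in\operatorname{pa}(S)\setminus S$, the chosen child receives $g_{S,j,w}(x_w)$.
- Every vertex of $S$ receives $|c_{S,j}|^{1/|S|}$, and one of them receives the sign of $c_{S,j}$.

Let $h_{S,j,v}$ be the product received by $v$. It depends only on $(x_v,x_{\operatorname{pa}(v)})$, and

$$F_S=\sum_j\prod_{v\in S}h_{S,j,v},\qquad\int h_{S,j,v}\,d\mu_v=0,\qquad|h_{S,j,v}|\le C\,|c_{S,j}|^{1/|S|},$$

where $C$ depends only on $n$ and the $\phi_v$.

Choose a bidirected spanning tree of each $S$. For each pair $(S,j)$ and each edge of that tree, append a new independent uniform sign to a hidden parent shared by the endpoints. Let $\sigma_{S,j,v}$ be the product of these signs over the tree edges at $v$. An empty product equals one. Define

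$$\tilde k_v=k_v+\sum_{S\ni v}\sum_j\sigma_{S,j,v}\,h_{S,j,v}.$$

If $C\gamma\le\eta/2$, these are bounded conditional densities, bounded below by $\eta/2$. They respect $\mathcal G$.

Expand $\mathbb E\prod_v\tilde k_v$, which is permitted by absolute convergence. In each term, every vertex selects either $k_v$ or one pair $(S,j)$. The expectation over the signs is zero unless, for each pair and each edge of its tree, both endpoints select the pair or neither does. Since the tree is connected, each pair must be selected by all of $S$ or by none of it. In that case the product of the signs is one.

The surviving terms correspond to a packing together with one index $j$ for each of its sets. Summing over these indices gives (5) for $R=V$. The new model therefore generates $\Psi_V(F)$. ∎

**Theorem 1.**

*Proof.* Use the uniform base. Let $\Phi$ be analytic and vanish on $\mathcal M$, and put $\Theta=\Phi\circ\Psi_V$ on $\mathcal O$. Choose $r_0>0$ such that $1/2\le\Psi_V(F)\le3/2$ whenever $\|F\|<r_0$, and fix such an $F$.

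On each state space, choose increasing finite partitions that generate its $\sigma$-field. Let $F^{(l)}_S$ be the conditional expectation of $F_S$ given the $l$th product partition. Then $F^{(l)}\in\mathcal F$ and $\|F^{(l)}\|\le\|F\|$. By martingale convergence, $F^{(l)}\to F$ almost everywhere.

Each $F_S^{(l)}$ is a finite linear combination of products of indicators. Lemma 3 gives $\Psi_V(tF^{(l)})\in\mathcal M$, and hence $\Theta(tF^{(l)})=0$, for all sufficiently small $|t|$. The density $\Psi_V(tF^{(l)})$ is polynomial in $t$ and lies in $\mathcal P$ on an open interval containing $[0,1]$. So (E1) gives $\Theta(F^{(l)})=0$, and (E2) gives $\Theta(F)=0$.

Thus $\Theta$ vanishes on a ball around zero. If it vanishes on a nonempty open subset of an open ball contained in $\mathcal O$, then (E1), applied along line segments, shows that it vanishes on the whole ball. The interior of its zero set is therefore both open and closed in $\mathcal O$. Since $\mathcal O$ is connected and maps onto $\mathcal N$, the functional $\Phi$ vanishes on $\mathcal N$. ∎

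In the remaining proofs we use that multiplication, integration over a coordinate, and inversion of positive functions are continuous in $C^\beta$. By Lemma 1(a), the maps $p\mapsto q_R$ are then continuous on $\mathcal N\cap C^\beta$.

**Theorem 2.**

*Proof.* Take the given $\beta$-regular model as the base. All $Q_R$ belong to $C^\beta$, and $p_0$ has coordinates $F=0$. By (9), the coordinates of $p\in\mathcal N$ tend to zero in $C^\beta$ as $\|p-p_0\|_\beta\to0$.

Let $r=\lceil\beta\rceil-1$, so that $r>n\,d(V)$. A function on a cube with bounded derivatives up to order $r$ extends to Euclidean space with the same bounds up to a constant (Stein, 1970, Chapter VI). For each value of its discrete arguments, extend $F_S$ in this way and multiply by a fixed smooth cutoff. Then expand it in products of sines and cosines on a larger cube.

Integration by parts bounds the coefficient at frequency $\xi$ by $C\|F_S\|_\beta(1+|\xi|)^{-r}$. The frequencies lie in a lattice of dimension at most $d(V)$, and $r/|S|>d(V)$. Using indicators for the discrete arguments, we obtain an expansion as in Lemma 3 with

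$$\sum_j|c_{S,j}|^{1/|S|}\le C\,\|F_S\|_\beta^{1/|S|}.$$

For $\|p-p_0\|_\beta$ small enough, Lemma 3 gives $p\in\mathcal M$. ∎

**Theorem 3(a).**

*Proof.* Let $S$ attain (6), and let $H$ be its set of heads. Put

$$I=\operatorname{pa}(S)\setminus S,\qquad\Delta=d(I),\qquad\ell=\max_{v\in S}d(I_v(S)).$$

Then $\Delta-\ell=2\beta^*>0$. We construct an inequality that holds on $\mathcal M$, and then violate it near any point of $\mathcal N\cap C^\beta$.

*The inequality.* Divide the continuous coordinates of $x_I$ into $K^\Delta$ cells, indexed by $i\in\{0,\dots,K-1\}^\Delta$. Put $\tau=\sqrt{2(|H|+1)}\,K^{-\beta^*}$. There are signs $e_i$ such that

$$\Big|K^{-\Delta}\sum_ie_i\prod_{v\in H}s_v(i_{I_v(S)})\Big|\le\tau\qquad\text{for all arrays }|s_v|\le1. \tag{10}$$

Indeed, by multilinearity it suffices to consider arrays of signs, of which there are at most $2^{|H|K^\ell}$. For independent uniform $e_i$, Hoeffding's inequality bounds the probability of failure for one choice by $2\exp\{-(|H|+1)K^\ell\}$. The union bound is less than one.

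Choose a nonzero smooth function $0\le\psi\le1$ with compact support in $(0,1)^\Delta$. Define $g(x)=\sum_ie_i\,\psi(Kx-i)$ on the continuous coordinates of $x_I$. Then $\|g\|_\beta\le CK^\beta$ and $\int g^2=\int\psi^2$. For $v\in H$, choose a nonzero smooth function $\phi_v(x_v)$ with mean zero and $|\phi_v|\le1$. Put

$$G=g\prod_{v\in H}\phi_v\in\mathcal F_S,\qquad\Lambda(p)=\int G\,q_S\,d\mu.$$

If $p\in\mathcal M$, Lemma 1(b) makes $\Lambda(p)$ the mean of $G$ under $P_S$. Condition on $W_S$, on the discrete coordinates of $X_I$, and on the position of the continuous coordinates within their cell. The cell index $i$ remains uniform. By (4), each $\phi_v(X_v)$ becomes a function of $i_{I_v(S)}$. So (10) gives $|\Lambda(p)|\le\tau$. By continuity, this bound also holds on the closure of $\mathcal M\cap C^\beta$ in $\mathcal N\cap C^\beta$.

*The violation.* Let $p\in\mathcal N\cap C^\beta$ have coordinates $F$ for the uniform base. These coordinates lie in $C^\beta$. Replace $F_S$ by $F_S\pm\delta K^{-\beta}G$, and call the resulting functions $p_\pm$.

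By (5), $\|p_\pm-p\|_\beta\le C_p\,\delta$, with $C_p$ independent of $K$. For small $\delta$, Lemma 2 gives $p_\pm\in\mathcal N$, and their kernels on $S$ are $q_S\pm\delta K^{-\beta}G$. Therefore

$$\Lambda(p_+)-\Lambda(p_-)=2\delta K^{-\beta}\int\psi^2\ \prod_{v\in H}\int\phi_v^2.$$

Since $\beta<\beta^*$, this exceeds $2\tau$ for large $K$. At least one of $p_\pm$ then lies outside the closure of $\mathcal M\cap C^\beta$. As $p$ is arbitrary and $\delta$ can be arbitrarily small, that closure has empty interior. ∎

**Theorem 3(b).**

*Proof.* Fix a $\beta$-regular model with density $p_0$, a district $D$ of $V$, and $p\in\mathcal N\cap C^\beta$. Put $f=q_D-Q_D$. We show that $q_D\in\mathcal K_D$ when $\|f\|_\beta$ is small.

*Decomposition by subsets.* For nonempty $T\subseteq D$, let $S$ consist of $T$ and its ancestors along directed paths in $D$. Deleting $D\setminus S$ in reverse topological order shows that $S$ is reachable, and (S1) makes it intrinsic. Moreover, $\operatorname{pa}(S)\setminus S=I_T$, and $I_v(S)=I_v$ for $v\in S$. Input sets grow along directed paths in $D$. So (6) provides a vertex $v_0\in T$ with

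$$d(I_T\setminus I_{v_0})\le2\beta^*. \tag{11}$$

Let $f_T=\int f\,d\mu_{D\setminus T}$. By (N1) and (N2) applied to $S$, this function depends only on $(x_T,x_{I_T})$. Since $\int f\,d\mu_D=0$, expanding the identity operator in each coordinate gives

$$f=\sum_{\emptyset\ne T\subseteq D}\Pi_Tf_T.$$

*Decomposition by scales.* Let $f_{T,j}$ be the piecewise Taylor approximation of $f_T$, of degree $\lceil\beta\rceil-1$, on the cells of level $j$. Put $f_{T,-1}=0$. Then

$$f_T=\sum_{j\ge0}(f_{T,j}-f_{T,j-1}),\qquad\|f_{T,j}-f_{T,j-1}\|_\infty\le C\,2^{-j\beta}\|f\|_\beta.$$

Rescale each cell of level $j$ to the unit cube. By equivalence of norms on polynomials of bounded degree, the coefficients of $f_{T,j}-f_{T,j-1}$ obey the same bound up to a constant. This difference is thus $C\,2^{-j\beta}\|f\|_\beta$ times a sum of a bounded number of functions $g$ of the form in Lemma 6. Here the $m_w$ are monomials in the rescaled coordinates.

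Apply $\Pi_T$, Lemma 6 and (11). We obtain a uniformly convergent representation

$$f=\sum_la_l\,(q^{(l)}-1),\qquad q^{(l)}\in\mathcal K_D,\quad a_l\ge0,$$

in which

$$\sum_la_l\le C\,\|f\|_\beta\sum_{j\ge0}2^{-j(\beta-\beta^*)}\le C'\|f\|_\beta.$$

*Mixing with the base.* Write each base mechanism as $k_v=\eta+(1-\eta)k_v'$, where $k_v'$ is a conditional density. Expanding the product shows that $Q_D=\theta+(1-\theta)q'$, with $\theta=\eta^{|D|}$ and $q'\in\mathcal K_D$. If $C'\|f\|_\beta\le\theta$, then

$$q_D=(1-\theta)\,q'+\Big(\theta-\sum_la_l\Big)\cdot1+\sum_la_l\,q^{(l)}$$

is a countable mixture of members of $\mathcal K_D$. For $\|p-p_0\|_\beta$ small, this holds in every district. Lemma 4 then gives $p\in\mathcal M$. ∎

**Corollary 3.1.**

*Proof.* Assumptions (S1) and (S2) hold in (1). The only intrinsic set with more than one vertex is $\{A,Y\}$, and its input sets are $\{Z\}$ and $\{M\}$. So $\beta^*=\frac12\min(d_Z,d_M)$. A baseline covariate enters both input sets and cancels in (6). Theorem 3 gives all claims except the endpoint.

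For $d_Z=d_M=1$, replace $ay$ in (3) by $\phi_A(a)\phi_Y(y)$, where both functions are smooth, nonzero, of mean zero, and bounded by one. The resulting densities belong to $\mathcal N$ and tend to the uniform density in $C^{1/2}$ as $\varepsilon\to0$.

By Lemma 1(b) and (4), every density in $\mathcal M$ satisfies (2) with $\rho$ the mean of $\phi_A(A)\phi_Y(Y)$. Any baseline covariate is absorbed into $W$. For the densities just constructed, $\rho$ is a nonzero multiple of $\omega(z-m)$, and the sum in (2) diverges. ∎

**Theorem 4.**

*Proof.* Suppose the input sets in each district are totally ordered, and let $p\in\mathcal N$. Order a district $D$ by increasing input set, breaking ties topologically. Parents in $D$ then precede their children.

Each initial segment $S_v$, ending at $v$, is therefore reachable and has $v$ as a head. Also $\operatorname{pa}(S_v)\setminus S_v=I_v$. By (N1) and (N2),

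$$k_v=q_{S_v}/q_{S_v\setminus v}$$

is a bounded conditional density of $x_v$ given $x_{S_v\setminus v}$ and $x_{I_v}$. The product of these densities is $q_D$. Lemma 5 gives $q_D\in\mathcal K_D$, and Lemma 4 gives $p\in\mathcal M$.

Conversely, suppose that $v,w\in D$ have inputs $z\in I_v\setminus I_w$ and $m\in I_w\setminus I_v$. Let $S$ consist of $v$, $w$ and their ancestors within $D$. This set is intrinsic, its heads are exactly $v$ and $w$, and $z,m\in\operatorname{pa}(S)\setminus S$.

Choose $\{-1,1\}$-valued functions $\phi_v,\phi_w$ and positive step densities $r_v,r_w$ under which they have mean zero. Split the state spaces of $z$ and $m$ into two sets of positive measure each. Let $\chi(x_z,x_m)$ equal $-1$ on one of the four resulting rectangles and $1$ on the others.

Take the base model with independent variables, densities $r_v,r_w$ at $v,w$, and uniform densities elsewhere. Set $F_S=\frac34r_vr_w\phi_v\phi_w\chi$, and set all other coordinates to zero. Lemma 2 gives

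$$p=r_vr_w\big(1+\tfrac34\phi_v\phi_w\chi\big)\in\mathcal N,\qquad q_D=p.$$

If $p\in\mathcal M$, then under $P_D$ the variable $X_v$ does not use $X_z$'s counterpart $X_m$, and $X_w$ does not use $X_z$. Condition on $W_D$ and all other inputs. The means of $\phi_v\phi_w$ over the four rectangles then have the form $s_it_j$, with $|s_i|,|t_j|\le1$. They satisfy

$$s_0t_0+s_0t_1+s_1t_0-s_1t_1\le|t_0+t_1|+|t_0-t_1|\le2,$$

which is the inequality of Clauser et al. (1969). The bound is preserved when the conditioning variables are averaged out. For our $p$, the corresponding signed sum equals $4\cdot\frac34=3$. Hence $p\notin\mathcal M$. ∎
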